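# Last-Iterate Rates for Bounded Runs of the Inertial Newton Algorithm on Tame Losses under Any Balanced Data Order

Claude

*Autonomous unpublished manuscript*

## Abstract

Castera, Bolte, Févotte and Pauwels proved that, with independent mini-batches, bounded runs of their inertial Newton algorithm on a tame locally Lipschitz loss almost surely have convergent values and $D$-critical accumulation points. We remove the randomness and add rates. For vanishing nonsummable stepsizes, the conclusion holds for every data order that gives the samples asymptotically equal weight, with a last-iterate rate computed from the stepsizes and the sample counts.

Suppose that the stepsizes decay like $k^{-a}$, $0<a<1$, and that the counts over any $m$ consecutive steps deviate from uniform by $O(m^\nu)$, $\nu<1$. Then the values converge with exponent $\min\{a,\,1-a,\,a(1-\nu)/\nu\}$, up to logarithmic factors, and this exponent is optimal. For subanalytic losses, stepsizes $1/\sqrt k$ give $O(1/\sqrt k)$ under cyclic or reshuffled orders, and almost surely $O(\log k/\sqrt k)$ under independent sampling. Both bounds are attained.

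## 1 Introduction

Convergence proofs for the training of nonsmooth networks usually compare the iterates with a differential inclusion [2, 4, 7]. This is how the inertial Newton algorithm is analyzed in [5], where it was first called INDIAN and later INNA. Theorem 1 of [5] assumes independent mini-batches, stepsizes $o(1/\log k)$ and bounded iterates. It gives no rate: the rate $O(1/t)$ in the extended version concerns the continuous dynamics. The nonsmooth results of [16] on sampling without replacement are also qualitative.

For nonsmooth functions definable in a polynomially bounded structure, Lai and Song [12] bound the diameter of subgradient sequences. For the same class, Chzhen and Schechtman [6] obtain an averaged stationarity rate whose exponent deteriorates with the rank of a stratification. Both papers treat exact subgradient steps without inertia. Last-iterate rates with noise are known for smooth Łojasiewicz functions [17, 20] and for convex functions, where stepsizes $1/\sqrt k$ give $\log k/\sqrt k$ in expectation [3, 18]. For smooth losses, Lu, Meng and De Sa [13] measure the quality of a data order by averages over windows.

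We prove a deterministic, quantitative version of the theorem of [5]. The data order may be chosen adversarially, and only the number of visits to each sample matters. The polynomial exponents depend neither on the dimension, nor on a stratification, nor on a Łojasiewicz exponent.

**Setting.** The loss is $\mathcal J=\sum_{n=1}^N\mathcal J_n$, where each $\mathcal J_n:\mathbb R^P\to\mathbb R$ is locally Lipschitz, with Clarke subdifferential $\partial\mathcal J_n$. A *data order* is a bounded sequence of weights $\pi_k\in\mathbb R_+^N$. A mini-batch $\mathcal B_k$ corresponds to $\pi_{k,n}=N/|\mathcal B_k|$ for $n\in\mathcal B_k$ and $\pi_{k,n}=0$ otherwise. The full batch corresponds to $\mathbf 1=(1,\dots,1)$. We write $|\cdot|$ for Euclidean norms and for lengths of intervals.

**INNA algorithm.** Given $\alpha,\beta>0$ and stepsizes $\gamma_k>0$, a *run* is any sequence satisfying

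$$
\begin{cases}
g_k\in\sum_{n=1}^N\pi_{k,n}\,\partial\mathcal J_n(\theta_k),\\
\theta_{k+1}=\theta_k+\gamma_k\big((\tfrac1\beta-\alpha)\theta_k-\tfrac1\beta\psi_k-\beta g_k\big),\\
\psi_{k+1}=\psi_k+\gamma_k\big((\tfrac1\beta-\alpha)\theta_k-\tfrac1\beta\psi_k\big).
\end{cases}\tag{1}
$$

## 2 Theoretical guarantees of INNA for balanced data orders

**Two degrees of tameness.** The loss is *tame* if $\mathcal J_1,\dots,\mathcal J_N$ are definable in a common o-minimal structure [8]. It is *polynomially tame* if their restrictions to each ball are definable in a common polynomially bounded one.

The second class contains the subanalytic losses, in particular all compositions of locally Lipschitz semialgebraic maps and real analytic maps. It therefore covers networks built from ReLU, max-pooling, sigmoid, tanh or softplus units, with the square loss or the softmax cross-entropy.

**Handling the nonsmoothness.** As in [5], a point $\theta$ is *$D$-critical* if $0\in\sum_n\partial\mathcal J_n(\theta)$. We quantify criticality with the Goldstein-type enlargement

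$$D_\rho\mathcal J(\theta)=\sum_{n=1}^N\operatorname{conv}\bigcup_{|\theta'-\theta|\le\rho}\partial\mathcal J_n(\theta').$$

**Measuring a data order.** Put $t_k=\sum_{j<k}\gamma_j$. The *imbalance* is the continuous path $W$ with $W(0)=0$ and $\dot W=\pi_k-\mathbf 1$ on $(t_k,t_{k+1})$. For a Lipschitz path $g$ and a compact interval $I$, set

$$H_I(g)=\sup_{s\ne t\in I}\frac{|g(t)-g(s)|^2}{|t-s|},\qquad
\mathcal N_I(g)=H_I(g)+\sup_{I'\subset I}\frac1{|I'|}\iint_{I'\times I'}\frac{|g(t)-g(s)|^2}{|t-s|^2}\,ds\,dt,$$

where $I'$ ranges over subintervals. The last term is the square of a seminorm studied by Strichartz [19].

Let $\varepsilon(t)$ be the infimum of the numbers $h\ge1/t$ such that

$$\gamma_j\le h\ \text{ whenever } t_{j+1}\ge t/2,\qquad \mathcal N_I(W)\le h\ \text{ whenever } I\subset[t/2,\infty),\ |I|\le1/h.\tag{2}$$

This function involves neither the loss nor the iterates.

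**Convergence results.** Our assumption on the data order is the Kushner–Clark condition [11], imposed on the weights alone.

**Assumption 1** (Balanced order). *The stepsizes satisfy $\gamma_k\to0$ and $\sum\gamma_k=\infty$, and*

$$\lim_{t\to\infty}\ \sup_{0\le\tau\le1}|W(t+\tau)-W(t)|=0.\tag{3}$$

**Theorem 1** (Convergence and rates for every balanced order). *Let the loss be tame or polynomially tame, and let Assumption 1 hold. Then $\varepsilon_k:=\varepsilon(t_k)\to0$. For every bounded run of (1), all accumulation points of $(\theta_k)$ are $D$-critical and $\mathcal J(\theta_k)$ has a limit $\mathcal J_\infty$. Moreover, for all large $k$ and all $\rho\in(0,1]$,*

$$|\mathcal J(\theta_k)-\mathcal J_\infty|\le C\delta_k,\qquad \operatorname{dist}\big(0,D_\rho\mathcal J(\theta_k)\big)\le C\delta_k/\rho .$$

*Here $\delta_k=\varepsilon_k$ for a polynomially tame loss, and $\delta_k=\varepsilon_k\log^c(1/\varepsilon_k)$ for a general tame loss. The constants $C,c$ depend only on the $\mathcal J_n$, on $\alpha,\beta$, and on bounds for the weights and the run.*

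**Corollary 1** (Orders of given discrepancy). *Let $\gamma_k=\gamma_0(k+1)^{-a}$ with $0<a<1$. Suppose that, for some $\nu\in[0,1)$,*

$$\sup_k\Big|\sum_{j=k}^{k+m-1}(\pi_j-\mathbf 1)\Big|=O(m^\nu).\tag{4}$$

*Then Assumption 1 holds and*

$$\varepsilon_k=O(k^{-(1-a)})+\begin{cases}O(k^{-a})&\text{if }\nu<1/2,\\ O(k^{-a}\log k)&\text{if }\nu=1/2,\\ O(k^{-a(1-\nu)/\nu})&\text{if }\nu>1/2.\end{cases}$$

**Corollary 2** (Random orders). *Let the stepsizes be deterministic, with $\sum\gamma_k=\infty$ and $\gamma_k=o(1/\log k)$. Assume one of the following:*

- *$(\pi_k-\mathbf 1)$ is a uniformly bounded martingale difference sequence;*
- *the stepsizes are nonincreasing, and $\pi_k$ is a function, with stationary mean $\mathbf 1$, of a finite irreducible Markov chain.*

*Then, almost surely, Assumption 1 holds and*

$$\varepsilon_k=O\big(1/t_k+\sup\{\gamma_j\log j:\ t_{j+1}\ge t_k/4\}\big).$$

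**Remarks.** (a) [Proof sketch]: We build Lipschitz vector fields along which every $\mathcal J_n$ has an almost Lipschitz derivative. Such fields are familiar from Lipschitz stratifications [14, 15], which were brought to subgradient methods in [6, 12]. Ours come instead from definable curves and the finiteness principle of Fefferman and Shvartsman [10]. We test the dynamics against these fields. Two inductions on dimension then show that the iterates move little unless the energy changes, and that the energy rises by at most $O(\delta_k)$ on the relevant time windows. The full proof is in Appendix A.

(b) [Comparison with [5]]: Independent uniform mini-batches fall under Corollary 2, after multiplying the loss by a constant if the batch sums are not normalized. Additive, uniformly bounded martingale noise is also covered: add the linear losses $\pm K\theta^{(i)}$, $i\le P$, with $K$ large, and put the noise in their weights. The exceptional null set depends only on the weights and the stepsizes. One event therefore serves for all losses, initializations, hyperparameters and choices of subgradients, including choices that anticipate future batches.

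(c) [Stepsizes]: Consider a polynomially tame loss and the schedule $\gamma_0/\sqrt{k+1}$ used in [5]. Orders that visit each sample once per epoch, in batches of equal size, have $\nu=0$ and give $O(1/\sqrt k)$. The random orders of Corollary 2 give $O(\log k/\sqrt k)$. Under (4), the best exponent is obtained for $a=\max\{1/2,\nu\}$.

(d) [Scope]: The proof also applies to the plain subgradient method, by taking $A=I$ in Appendix A. Boundedness remains an assumption, as in [5]. The constants are not explicit, and the index from which the bounds hold depends on the run. We do not know whether the extra logarithmic factor is needed for general tame losses.

## 3 Worst-case examples

Convex examples in one dimension show that the balance condition is necessary and that the exponents are optimal. For an integer $m\ge1$, let

$$\varphi_m(\theta)=|\theta|^m/m\ \text{ if }|\theta|\le1,\qquad \varphi_m(\theta)=(\theta^2-1)/2+1/m\ \text{ otherwise.}$$

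Problem $(\mathrm P_m)$ has the two samples $\mathcal J_{1,2}(\theta)=\varphi_m(\theta)/2\pm\theta$. It is convex and semialgebraic. Its only $D$-critical point is $0$, where $\mathcal J=0$.

**Proposition 1** (Sharpness). *Fix $\alpha,\beta>0$.*

*(i) Let $\gamma_k\to0$, $\sum\gamma_k=\infty$, and $\sum_n\pi_{k,n}=N$ for all $k$. If (3) fails, there are convex quadratic losses on $\mathbb R$ for which every run is bounded and has a noncritical accumulation point.*

*Now let $\gamma_k=\gamma_0(k+1)^{-a}$ with $0<a<1$. All the runs below are bounded.*

*(ii) On $(\mathrm P_1)$ with batches of size one, $\mathcal J(\theta_k)$ is never $o(k^{-a})$. With independent uniform batches, it is almost surely not $o(k^{-a}\log k)$.*

*(iii) For each $\nu\in(a,1)$ there is an order satisfying (4) such that, on $(\mathrm P_m)$ with $m\ge2$, $\mathcal J(\theta_k)$ is not $o\big(k^{-\frac{a(1-\nu)}\nu\frac m{m-1}}\big)$.*

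*(iv) If $\gamma_0\le1/\alpha$ and $m\ge3$, some full-batch run on $(\mathrm P_m)$ satisfies $\liminf_k k^{(1-a)\frac m{m-2}}\mathcal J(\theta_k)>0$.*

**Consequences.** By (i), for normalized weights and vanishing nonsummable stepsizes, (3) characterizes the orders for which the conclusion of [5] holds on all tame losses. Analogous necessity results for additive noise appear in [21]. By (ii), both rates in Remark (c) are attained. Letting $m\to\infty$ in (iii) and (iv) shows, together with (ii), that the exponent in Corollary 1 cannot be increased for any pair $(a,\nu)$.

## A Proof of Theorem 1

### A.1 Reformulation and tools

Put $u_k=(\alpha-\frac1\beta)\theta_k+\frac1\beta\psi_k$. Then (1) reads

$$\theta_{k+1}=\theta_k-\gamma_k(\beta g_k+u_k),\qquad u_{k+1}=u_k-\gamma_k\big((\alpha\beta-1)g_k+\alpha u_k\big).\tag{5}$$

With $x_k=(\theta_k,u_k)$ and $\kappa=1+\alpha\beta$, this is

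$$x_{k+1}=x_k-\gamma_kA\begin{pmatrix}g_k\\u_k/\kappa\end{pmatrix},\qquad A=\begin{pmatrix}\beta&\kappa\\\alpha\beta-1&\alpha\kappa\end{pmatrix}\otimes I_P .$$

The symmetric part of the $2\times2$ matrix has positive diagonal and determinant $\alpha\beta>0$. Hence $B=A^{-1}$ satisfies $\langle\xi,B\xi\rangle\ge c_B|\xi|^2$ for some $c_B>0$. Set $\vartheta=c_B/(4\|B\|)$.

For $x=(\theta,u)$, let $F_0(x)=|u|^2/(2\kappa)$ and $F_n(x)=\mathcal J_n(\theta)$. Write $\mathbf F=(F_0,\dots,F_N)$ and $F=\sum_{n=0}^NF_n$. Up to a factor, $F$ is one of the energies of [1]. We append the coordinate $W_0=0$ to $W$, and $\mathbf 1$ now has $N+1$ entries.

Fix a closed ball $X$ containing all $x_k$. Let $G$ be the bounded definable set of pairs $(y,V)$, where $y\in X$ and the $n$-th row of the matrix $V$ belongs to $\partial F_n(y)$. The chain rule for definable locally Lipschitz functions [7, Theorem 5.8] gives, along every definable curve $(y(r),V(r))$ in $G$,

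$$\tfrac d{dr}\mathbf F(y(r))=V(r)\dot y(r)\quad\text{for almost every }r.\tag{6}$$

Let $0<h<1/3$. An *$h$-trajectory* on a compact interval $I_0$ is a Lipschitz path $x:I_0\to X$ such that $\mathcal N_{I_0}(W)\le h$ and, for almost every $t$,

$$B\dot x(t)=-V(t)^\top(\mathbf 1+\dot W(t)),\qquad (y(t),V(t))\in G,\qquad |y(t)-x(t)|\le h.\tag{7}$$

We write $z=F\circ x$, and $\Delta_Ig=g(t)-g(s)$ for $I=[s,t]$.

**Constants.** Set $\Lambda=1$ in the polynomially tame case and $\Lambda=\log(1/h)$ otherwise. The letter $C\ge1$ denotes constants depending only on $\mathbf F$, $X$, $A$ and the bound on the weights. The letter $M$, with or without a subscript, denotes quantities of the form $C\Lambda^C$. Unsubscripted $C$ and $M$ may change from line to line. In the polynomially tame case, $M$ is simply a constant.

**Cited results.** We use definable choice and uniform monotonicity [8]. The latter says that, in a definable family of functions of one variable, each domain splits into a uniformly bounded number of points and intervals on which the function is $C^1$, monotone and of constant sign. We also use two theorems.

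*Finiteness principle* [10, Theorem 1.1]. Assign a nonempty compact convex subset of $\mathbb R^m$ to each point of a metric space. If every subset of at most $2^m$ points admits a $\lambda$-Lipschitz selection, then the whole space admits a $C(m)\lambda$-Lipschitz selection.

*Preparation theorem* [9]. Let $g(\omega,r)$, with $r\in\mathbb R$, be a real function definable in a polynomially bounded o-minimal structure. Its domain is covered by finitely many definable sets, on each of which

$$g=|r-r_0(\omega)|^{\varsigma}\,g_0(\omega)\,U(\omega,r).$$

Here $\varsigma$ is a real constant, the functions $r_0,g_0,U$ are definable, and $|U-1|<1/2$.

### A.2 Lipschitz test fields

Let $\mu$ be the measure $dr/r$ on $(0,\infty)$.

**Lemma 1.** *Consider a definable family of vector-valued maps $g$ on subsets of $(0,\infty)$. There is $C'$, depending only on the family, with the following properties.*

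*(i) If $|g|\le m'$, $0<m\le m'$ and $\sigma>0$, then $\mu\{r|\dot g|>\sigma(|g|+m)\}\le C'\sigma^{-1}\log(2m'/m)$.*

*(ii) If the family is uniformly bounded, then $\mu\{r|\dot g|>C'\Lambda(|g|+h)\}\le C'$.*

*Proof.* By uniform monotonicity, each coordinate satisfies $\int|\dot g_i|/(|g_i|+m)\,dr\le C'\log(2m'/m)$. Markov's inequality gives (i). Taking $m=h$ gives (ii) when $\Lambda=\log(1/h)$.

In the polynomially bounded case, prepare each coordinate. On each piece,

$$r|\dot g_i|\le\Big(\frac{|\varsigma|\,r}{|r-r_0|}+2r|\dot U|\Big)|g_i|.$$

We have $r/|r-r_0|\le2$ unless $2r_0/3<r<2r_0$. Also, $\mu\{r|\dot U|>1\}\le\int|\dot U|\,dr$, which is bounded by uniform monotonicity. This proves (ii). ∎

A *test field* at level $h$ is a pair of 1-Lipschitz maps $b:X\to\mathbb R^{2P}$ and $q:X\to\mathbb R^{N+1}$ such that

$$|Vb(y)-q(y)|\le h\quad\text{for all }(y,V)\in G.$$

Test fields form a symmetric convex set. We write $\bar q=\langle\mathbf 1,q\rangle$, which approximates the derivative of $F$ along $b$. Let $\mathcal T_h(y)$ be the set of pairs $(b(y),p)$, where $(b,q)$ is a test field, $p\in\mathbb R$, and

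$$|\bar q(y')-p|\le|F(y')-F(y)|+h\quad\text{for all }y'\in X.$$

**Proposition 2.**

*(i) There is a definable family of sets $R_x\subset(0,\infty)$, $x\in X$, each covered by at most $C$ intervals of the form $[r,Cr]$, with the following property. If $y\in X\setminus\{x\}$ and $|y-x|\notin R_x$, then some $(\xi,p)\in C\Lambda\,\mathcal T_h(y)$ satisfies*

$$|\xi-(y-x)|\le\vartheta|y-x|,\qquad |p|\le C\Lambda(|F(y)-F(x)|+h).$$

*(ii) Let $x\in X$ and $0<m\le m'$. The following holds for all $r>0$ outside a set of $\mu$-measure at most $C\log(2m'/m)$. If $y\in X$, $F(y)-F(x)=r$ and $|y-x|\le m'r$, then some $(\xi,r)\in C\Lambda\,\mathcal T_h(y)$ satisfies*

$$|\xi-(y-x)|\le\vartheta(|y-x|+mr).$$

*(iii) For each $\bar z\in\mathbb R$ there is $\bar\eta>0$ such that, if $y\in X$ and $0<r=|F(y)-\bar z|<\bar\eta$, then some $(\xi,r)\in C\,\mathcal T_{r^2}(y)$ satisfies $|\xi|\le1$.*

*Proof.* **Step 1: a definable sufficient condition.** Let $\ell=2^{2P+N+1}$. Call $(\xi_0,p)$ *$(\lambda,h)$-admissible at $y_0$* if, for all $(y_1,V_1),\dots,(y_\ell,V_\ell)\in G$, there are $\xi_1,\dots,\xi_\ell$ with

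$$
\begin{aligned}
|\xi_i-\xi_j|&\le\lambda(|y_i-y_j|+h)&&(0\le i,j\le\ell),\\
|V_i\xi_i-V_j\xi_j|&\le\lambda(|y_i-y_j|+h)&&(1\le i,j\le\ell),\\
|\langle\mathbf 1,V_i\xi_i\rangle-p|&\le\lambda(|F(y_i)-F(y_0)|+h)&&(1\le i\le\ell).
\end{aligned}\tag{8}
$$

This is a definable condition on $(y_0,\xi_0,p,\lambda,h)$. We claim that it implies $(\xi_0,p)\in C\lambda\,\mathcal T_h(y_0)$.

Give $G$ the metric in which distinct points $(y,V)$ and $(y',V')$ are at distance $|y-y'|+h$. To $(y,V)$ assign the compact convex set of pairs $(\xi,V\xi)$ with

$$|\xi-\xi_0|\le\lambda(|y-y_0|+h),\qquad|\langle\mathbf 1,V\xi\rangle-p|\le\lambda(|F(y)-F(y_0)|+h).$$

By (8) and the finiteness principle, there is a $C\lambda$-Lipschitz selection. Replace each of its coordinates $f$ by

$$\tilde f(y)=\inf_{(y',V')\in G}\big[f(y',V')+C\lambda|y-y'|\big].$$

Then $\tilde f$ is $C\lambda$-Lipschitz on $X$, and $|\tilde f(y)-f(y,V)|\le C\lambda h$.

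We obtain $C\lambda$-Lipschitz maps $b,q$ such that $|b(y_0)-\xi_0|\le C\lambda h$ and, on $G$,

$$|Vb(y)-q(y)|\le C\lambda h,\qquad|\bar q(y)-p|\le C\lambda(|F(y)-F(y_0)|+h).$$

Add a constant to $b$ so that $b(y_0)=\xi_0$, and divide by $C\lambda$. This proves the claim.

**Step 2: proof of (i) and (ii).** Treat $\omega=(x,h,\lambda,m,m')$ as a parameter. Associate with a point $y$ the number $r=|y-x|$ in case (i), and $r=F(y)-F(x)$ in case (ii). In case (ii), consider only points with $|y-x|\le m'r$.

Let $R$ be the set of $r>0$ associated with some $y$ that has no $(\lambda,h)$-admissible pair of the required form. In the bound on $p$ in (i), we read $\lambda$ for $C\Lambda$. Choose such a point $y_0(r)$, definably in $(\omega,r)$. Discarding finitely many $r$, put

$$\xi_0=r\dot y_0,\qquad p=r\tfrac d{dr}F(y_0).$$

In case (ii) we have $p=r$.

Let $R'\subset R$ be the set where $(\xi_0,p)$ is not admissible. On $R'$, choose definably a tuple $(y_i(r),V_i(r))_{1\le i\le\ell}$ for which (8) has no solution. Consider $\xi_i=r\dot y_i$. By (6), $V_i\xi_i=r\frac d{dr}\mathbf F(y_i)$.

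Apply Lemma 1(ii) to the uniformly bounded families

$$y_i-y_j,\qquad \mathbf F(y_i)-\mathbf F(y_j),\qquad F(y_i)-F(y_0),\qquad F(y_0)-F(x),$$

and recall that $\mathbf F$ is Lipschitz on $X$. Outside a set of $\mu$-measure at most $C$, two statements follow. On $R'$, the $\xi_i$ satisfy (8) with $C_1\Lambda$ in place of $\lambda$. On $R$, we have $|p|\le C_1\Lambda(|F(y_0)-F(x)|+h)$.

The constant $C_1$ is uniform in $\omega$, so it does not depend on $\lambda$. We may therefore take $\lambda=C_1\Lambda$, which gives $\mu(R')\le C$.

On $R\setminus R'$, outside a set of measure at most $C$, the only requirement that can fail is the closeness of $\xi_0$ to $y_0-x$. With $g=(y_0-x)/r$ we have $\xi_0-(y_0-x)=r^2\dot g$. In case (ii), Lemma 1(i) with $\sigma=\vartheta$ gives $\mu(R)\le C\log(2m'/m)$.

In case (i), $|g|=1$, and the same lemma with $m=m'=1$ and $\sigma=\vartheta/2$ gives $\mu(R)\le C$. As $R$ has a uniformly bounded number of components, it has the stated covering. Step 1 completes the proof of (i) and (ii).

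**Step 3: proof of (iii).** Let $g$ be a bounded definable real function near $0^+$. The limit of $r\dot g$ exists in $[-\infty,\infty]$, and boundedness forces it to be $0$.

The function $f=|g|+r^2$ is bounded and at least $r^2$. Hence the limit of $r\dot f/f$ lies in $[0,2]$, as one sees by integrating. It follows that $r|\dot g|\le5(|g|+r^2)$ for small $r$.

Take $\lambda=5\sqrt{2P+N+1}\,(1+\operatorname{Lip}_X\mathbf F)$. Suppose that, for arbitrarily small $r$, some $y$ with $|F(y)-\bar z|=r$ has no $(\lambda,r^2)$-admissible pair $(\xi,r)$ with $|\xi|\le1$. Then this holds for all small $r$, along a definable curve $y_0(r)$ with $F(y_0)-\bar z=\pm r$ for a fixed sign.

The vector $\xi_0=\pm r\dot y_0$ tends to $0$, so $(\xi_0,r)$ is not admissible for small $r$. Choose definably a tuple for which (8) has no solution. By (6) and the bound above, $\xi_i=\pm r\dot y_i$ is a solution for small $r$. This contradiction and Step 1 prove (iii). ∎

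### A.3 Testing a trajectory

**Lemma 2.** *For Lipschitz paths $f,g$ on $I$ and $t'\in I$,*

$$\Big|\int_I\langle f,\dot g\rangle-\langle f(t'),\Delta_Ig\rangle\Big|\le C|I|\sqrt{\mathcal N_I(f)\,\mathcal N_I(g)}.$$

*Proof.* Subtract from $f$ and $g$ their affine interpolants at the endpoints, and extend the resulting paths $f_0,g_0$ by zero. On $I$ we have $|f_0(t)|^2\le4H_I(f)\operatorname{dist}(t,\partial I)$. Therefore

$$\iint_{\mathbb R^2}\frac{|f_0(t)-f_0(s)|^2}{|t-s|^2}\,ds\,dt\le C|I|\,\mathcal N_I(f),$$

and likewise for $g_0$. The left side is a constant multiple of $\int|\omega||\hat f_0(\omega)|^2d\omega$. Plancherel's identity and the Cauchy–Schwarz inequality thus give the required bound for $\int\langle f_0,\dot g_0\rangle$.

The remaining terms of $\int_I\langle f-f(t'),\dot g\rangle$ contain an affine interpolant. After an integration by parts where needed, they are at most $C\operatorname{diam}f(I)\operatorname{diam}g(I)\le C|I|\sqrt{H_I(f)H_I(g)}$. ∎

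**Lemma 3.** *Let $x$ be an $h$-trajectory on $I$, and let $e\ge h$. Let $(b,q)$ be a test field with $|\bar q\circ x-p|\le e$ on $I$. Then, for every $t'\in I$,*

$$\big|\langle b(x(t')),B\Delta_Ix\rangle+p|I|\big|\le C|I|\big(e+\mathcal N_I(x)\big)+C|b(x(t'))|\,|\Delta_IW|.$$

*Proof.* We have $|V(t)b(x(t))-q(x(t))|\le Ch$ and $|\dot W|\le C$. So (7) gives

$$\langle b(x),B\dot x\rangle=-\bar q(x)-\langle q(x),\dot W\rangle+O(h).$$

Integrate over $I$, and apply Lemma 2 to the pairs $(b\circ x,Bx)$ and $(q\circ x,W)$. Composition with a 1-Lipschitz map does not increase $\mathcal N_I$, so both errors are at most $C|I|(h+\mathcal N_I(x))$. For the remaining term $\langle q(x(t')),\Delta_IW\rangle$, use $|q|\le C|b|+h$ and $|\Delta_IW|\le C|I|$. ∎

### A.4 Motion requires a change of energy

**Proposition 3.** *Every $h$-trajectory on $I_0$ satisfies $\mathcal N_{I_0}(x)\le Me$, where $e=h+\operatorname{osc}_{I_0}z$.*

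*Proof.* For $t\in I_0$, let $K(t)$ be the set of vectors $b(x(t))$ of norm at most $2\operatorname{diam}X$, where $(b,q)$ is a test field with $|\bar q\circ x|\le e$ on $I_0$. This set is bounded, symmetric and convex. It contains a neighborhood of $0$, as one sees by taking $b$ constant and $q=0$.

By John's theorem there is a centered ellipsoid $\mathcal E$ with $\mathcal E\subset K(t)\subset2P\,\mathcal E$. Let $d_1(t)\ge\dots\ge d_{2P}(t)$ be its semi-axes, with orthonormal directions $f_i$. Put $d_0=\infty$ and $d_{2P+1}=0$. For $I\subset I_0$, write $H_I=H_I(x)$ and $T_I=e+\mathcal N_I(x)$.

**Step 1: a pointwise bound.** Let $s<t$ in $I$, put $\tau=t-s$, and let $\Delta$ denote increments over $[s,t]$. We claim that if $|\Delta x|\notin R_{x(s)}$, then

$$|\Delta x|\le C|\Delta W|+M\sum_{i=1}^{2P}\min\Big\{d_i(t),\frac{T_I\tau}{d_i(t)}\Big\}.\tag{9}$$

We may assume $\Delta x\ne0$. Proposition 2(i) gives $\xi$ with $|\xi-\Delta x|\le\vartheta|\Delta x|$. The associated $p$ is at most $Me$ in absolute value, so $\xi\in MK(t)$. Hence $|\langle\xi,f_i\rangle|\le\min\{Md_i,2|\Delta x|\}$.

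Lemma 3, applied to $d_if_i\in K(t)$ with $p=0$, gives

$$|\langle f_i,B\Delta x\rangle|\le C\min\{|\Delta x|,\ |\Delta W|+T_I\tau/d_i\}.$$

Expanding $\langle\xi,B\Delta x\rangle\ge\frac12c_B|\Delta x|^2$ in the basis $(f_i)$ proves (9).

**Step 2: $T_I\le M(e+H_I)$.** We bound the double integral over a subinterval $I'\subset I$, assuming $H_I>0$.

First fix $s$ and consider the times $t$ with $|\Delta x|\in R_{x(s)}$. If $|\Delta x|\in[r,Cr]$, then $\tau\ge r^2/H_I$. So the integral of $|\Delta x|^2/\tau^2$ over these times is at most $CH_I$.

For the other pairs, (9) and $|\Delta x|\le\sqrt{H_I\tau}$ give

$$|\Delta x|^2\le C|\Delta W|^2+M\sqrt{H_I\tau}\,\sum_i\min\{d_i(t),T_I\tau/d_i(t)\}.$$

Now fix $t$ and integrate in $s$, using $\int_0^\infty\tau^{-3/2}\min\{d,T\tau/d\}\,d\tau=4\sqrt T$. Altogether,

$$T_I\le Ce+CH_I+M\sqrt{H_IT_I}.$$

As $x$ is Lipschitz, $T_I$ is finite, and the claim follows.

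**Step 3: $H_{I_0}\le Me$.** Call $I$ *tight* if $|\Delta_Ix|^2/|I|=H_I>0$. Since $x$ is Lipschitz, every interval with $H_I>0$ contains a tight interval with the same value of $H$. We prove the following for $j=2P+1,\dots,0$.

$(\mathrm A_j)$ *There is $M_j\ge1$ such that no tight interval $I$ satisfies both $H_I\ge M_je$ and $d_j\ge M_j|\Delta_Ix|$ throughout $I$.*

The statement $(\mathrm A_{2P+1})$ is trivial, and $(\mathrm A_0)$ is the desired bound. Assume $(\mathrm A_{j+1})$, and suppose that $I=[s,t]$ violates $(\mathrm A_j)$ for a value $M_j$ to be chosen. Below, $M$ does not depend on $M_j$.

Put $r=|\Delta_Ix|$. Choose $\rho\in[r/C,r/2]$ such that $[\rho,2\rho]$ misses $R_{x(s)}$. Let $I_1\subset I$ be an interval on which $|x(\cdot)-x(s)|$ passes from $\rho$ to $2\rho$ while staying in $[\rho,2\rho]$.

By Step 2, $T_I|I|\le Mr^2$. The increments of $W$ within $I$ are at most $\sqrt{h|I|}\le r/\sqrt{M_j}$. Thus (9) gives, for $t'\in I_1$,

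$$\rho\le Cr/\sqrt{M_j}+Mr/M_j+Md_{j+1}(t').$$

If $M_j$ is large enough, then $d_{j+1}\ge r/M$ on $I_1$.

Split $I_1$ into $L$ equal intervals. On one of them, $x$ moves by at least $\rho/L$ in time at most $|I|/L$. This piece contains a tight interval $I'$ with

$$H_{I'}\ge\frac{H_I}{CL},\qquad|\Delta_{I'}x|\le\sqrt{H_I|I|/L}=\frac r{\sqrt L}.$$

Choose $L=\lceil(MM_{j+1})^2\rceil$, and then $M_j\ge CLM_{j+1}$. The interval $I'$ violates $(\mathrm A_{j+1})$, a contradiction. All these choices are polynomial in $\Lambda$.

Steps 2 and 3 together prove the proposition. ∎

### A.5 The energy is almost nonincreasing

**Proposition 4.** *Every $h$-trajectory satisfies $z(t)\le z(s)+Mh$ for $s\le t$.*

*Proof.* Call $I=[s,t]$ an *upcrossing of height $\eta>0$* if $z(s)\le z\le z(t)=z(s)+\eta$ on $I$. Any rise by $\eta$ contains an upcrossing of height $\eta$, so it suffices to bound these heights.

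For an upcrossing $I$, put $r=\sqrt{\eta|I|}$. For $t'\in I$, define the symmetric convex set

$$K_I(t')=\Big\{\Big(\frac{b(x(t'))}r,\frac p\eta\Big):\ (b,q)\text{ is a test field and }|\bar q\circ x-p|\le\eta\text{ on }I\Big\}\subset\mathbb R^{2P+1}.$$

A *$j$-ball* is a ball centered at $0$ in a $j$-dimensional subspace. We prove the following for $j=2P+2,\dots,0$.

$(\mathrm B_j)$ *There is $M_j\ge1$ such that, for every upcrossing $I=[s,t]$ of height $\eta\ge M_jh$, the set $K_I(t)$ contains no $j$-ball of radius $M_j$.*

The statement $(\mathrm B_{2P+2})$ is trivial. Since $0\in K_I(t)$, the statement $(\mathrm B_0)$ says that no upcrossing has height $M_0h$ or more.

Assume $(\mathrm B_{j+1})$, and suppose that $I$ violates $(\mathrm B_j)$ for a value $M_j$ to be chosen. Below, $M$ depends neither on $M_j$ nor on the number $L$ of Step 3.

By Proposition 3, $\operatorname{diam}x(I)\le Mr$. Take test fields realizing $j$ orthogonal radii of the $j$-ball in $K_I(t)$. Evaluating them at another time $t'$ moves each of these vectors by at most $M$. So, for $M_j$ large, every $K_I(t')$ contains a $j$-ball of radius $M_j/C$.

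**Step 1: a secant.** Let $s_0$ minimize $z(t')-\eta t'/(2|I|)$ over $t'\in I$. Then $z(s_0)\le z(s)+\eta/2$, and

$$z(t')-z(s_0)\ge\frac{\eta(t'-s_0)}{2|I|}\quad\text{for }t'\in[s_0,t].$$

For $\lambda\in[h,\eta/2]$, let $t_\lambda$ be the first time after $s_0$ at which $z=z(s_0)+\lambda$. Then $I_\lambda=[s_0,t_\lambda]$ is an upcrossing of height $\lambda$, and $|I_\lambda|\le2\lambda|I|/\eta$. By Proposition 3 there is $M_*\ge1$ such that

$$|\Delta_{I_\lambda}x|\le M_*\lambda r/\eta,\qquad|B\Delta_Ix|\le M_*r/6.$$

Apply Proposition 2(ii) at $x(s_0)$, with $m'=M_*r/\eta$ and $m=r/(M_*\eta)$. The exceptional set has $\mu$-measure at most $C\log(2M_*^2)$, so it misses some $\lambda\in[\eta/M,\eta/2]$. This $\lambda$ is at least $h$ if $M_j$ is large. Writing $w=\Delta_{I_\lambda}x$, we obtain

$$(\xi,\lambda)\in C\Lambda\,\mathcal T_h(x(t_\lambda)),\qquad|\xi-w|\le\vartheta(|w|+m\lambda).\tag{10}$$

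Put $\zeta=(\xi/r,\lambda/\eta)$. Then $|\zeta|\le M$.

**Step 2: the secant gives a new direction.** Let $E$ be the subspace of the $j$-ball in $K_I(t_\lambda)$. For $J\in\{I,I_\lambda\}$, consider the linear form

$$\ell_J(v,p')=\frac{\langle v,B\Delta_Jx\rangle}r+p'\,\frac{|J|}{|I|},$$

whose norm is at most $M$. Lemma 3 and Proposition 3 give

$$|\ell_J(\zeta')|\le M+C|\zeta'|\sqrt{h/\eta}\quad\text{for }\zeta'\in K_I(t_\lambda).$$

Hence the restriction of $\ell_J$ to $E$ has norm at most $M/\sqrt{M_j}$.

On the other hand, one of the two forms is at least $1/M$ at $\zeta$:

- If $|w|\le m\lambda$, then $|\xi|\le3m\lambda$. So $|\langle\xi,B\Delta_Ix\rangle|\le\lambda r^2/(2\eta)$, and $\ell_I(\zeta)\ge\lambda/(2\eta)$.
- If $|w|>m\lambda$, then $|\xi-w|\le2\vartheta|w|$. So $\langle\xi,Bw\rangle\ge\frac12c_B|w|^2$, and $\ell_{I_\lambda}(\zeta)\ge\frac12c_B\big(\lambda/(M_*\eta)\big)^2$.

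Therefore $1/M\le M/\sqrt{M_j}+M\operatorname{dist}(\zeta,E)$. For $M_j$ large, this gives $\operatorname{dist}(\zeta,E)\ge1/M$.

**Step 3: a smaller upcrossing.** Let $L\ge\eta/\lambda$ and $\eta'=\eta/L$. Let $s'$ be the last time before $t_\lambda$ at which $z=z(t_\lambda)-\eta'$. Then $I'=[s',t_\lambda]$ is an upcrossing of height $\eta'$, and $r'=\sqrt{\eta'|I'|}\le r/\sqrt L$. The linear map

$$S(v,p')=\big((r/r')v,\ Lp'\big)$$

thus expands all norms by a factor of at least $\sqrt L$.

Dividing test fields by $L$ shows that $K_{I'}(t_\lambda)\supset S(K_I(t_\lambda)/L)$. If $M_j\ge CL$, the set $K_{I'}(t_\lambda)$ therefore contains the image under $S$ of the unit ball of $E$.

It also contains $S\zeta/M$. Indeed, the test field behind (10) has error at most $\eta'+h\le2\eta'$ on $I'$.

By Step 2, the convex hull of $\pm\zeta/M$ and the unit ball of $E$ contains a $(j+1)$-ball of radius $1/M$. So $K_{I'}(t_\lambda)$ contains a $(j+1)$-ball of radius $\sqrt L/M$.

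Choose $L=(MM_{j+1})^2$, and then $M_j\ge CLM_{j+1}$ large enough for the previous steps. The upcrossing $I'$ violates $(\mathrm B_{j+1})$, a contradiction. Again all choices are polynomial in $\Lambda$. ∎

### A.6 Conclusion

**Lemma 4.** *There is $M_\circ\ge1$ such that every $\bar z\in\mathbb R$ admits $\bar\eta>0$, independent of $h$, with the following property. Suppose that $d=|z(s)-\bar z|\in[M_\circ h,\bar\eta)$, and that $x$ is an $h$-trajectory on $I=[s,s+1/d]$. Then*

$$\max_Iz\le z(s)+d/2,\qquad z(s+1/d)\le z(s)-d/M_\circ .$$

*Proof.* The first bound follows from Proposition 4. Put $e=h+\operatorname{osc}_Iz$. Take the field given by Proposition 2(iii) at $x(s)$, and apply Lemma 3 at level $\max\{h,d^2\}$. With Proposition 3, this gives

$$1=d|I|\le C|\Delta_Ix|+C|\Delta_IW|+\frac{C(e+d^2+\mathcal N_I(x))}d\le M\sqrt{\frac ed}+M\frac ed+Cd.$$

Reduce $\bar\eta$ so that $Cd\le1/2$. Then $e\ge d/M$. Proposition 4 also gives $e\le z(s)-z(s+1/d)+Mh$. The second bound follows for $M_\circ$ large enough. ∎

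*Proof of Theorem 1.* **The function $\varepsilon$ tends to zero.** Fix $h>0$. By (3), the diameter $\omega$ of $W(I)$ tends to $0$ as an interval $I$ of length at most $1/h$ moves to infinity. The increments of $W$ over a time $\tau$ within $I$ are at most $\min\{C\tau,\omega\}$, so $\mathcal N_I(W)\le C\omega$. Hence (2) holds for large $t$.

**Interpolation.** Let $x(\cdot)$ interpolate the $x_k$ affinely at the times $t_k$, and put $y(\cdot)=x_k$ on $[t_k,t_{k+1})$. For large $t$, set $h=C\varepsilon(t)$. By (2) and (5), $x$ is an $h$-trajectory on every interval in $[t/2,\infty)$ of length at most $1/h$. Note that $h\ge1/t$, and that $Mh\to0$ as $t\to\infty$.

**Convergence of the energy.** Apply Lemma 4 with $\bar z=\liminf z$. For $d\in[M_\circ h,\bar\eta)$,

$$\text{there is no upcrossing from }\bar z+d\text{ to }\bar z+2d\text{ in }[t/2,\infty).\tag{11}$$

Indeed, an upcrossing starting at $s$ would last beyond $s+1/d$, and at that time $z<\bar z+d$. Since $d$ can be taken arbitrarily small, $z$ converges to $\bar z$. From now on, take $t$ so large that $|z-\bar z|<\bar\eta$ on $[t/2,\infty)$.

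**Rate for the energy.** Given a starting time $s_0$, define $d_i=|z(s_i)-\bar z|$ and $s_{i+1}=s_i+1/d_i$. Let $t'\ge t$.

Suppose that $z(t')\le\bar z-M_\circ h$, and start from $s_0=t'$. Lemma 4 gives $d_{i+1}\ge(1+1/M_\circ)d_i$ for all $i$. This contradicts $d_i<\bar\eta$.

Suppose next that $z(t')=\bar z+2d$ with $d\ge2M_\circ h$. By (11), $z>\bar z+d$ on $[t'/2,t']$. Start from $s_0=t'/2$, and let $i$ be the last index with $s_i\le t'$. Lemma 4 gives $d_{l+1}\le(1-1/M_\circ)d_l$ for $l<i$. Hence

$$\frac{t'}2<\sum_{l\le i}\frac1{d_l}\le\frac{M_\circ}{d_i}<\frac{M_\circ}d\le\frac1{2h}\le\frac t2,$$

a contradiction. Thus $|z-\bar z|\le4M_\circ h$ on $[t,\infty)$.

**Stationarity and values of the loss.** Take $t=t_k$. By Proposition 3, there is $\delta=Mh\ge4M_\circ h$ such that $H_I(x)\le\delta$ for all $I\subset[t_k,\infty)$ with $|I|\le1/h$. With $\delta_k$ as in the theorem, $\delta\le C\delta_k$.

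For $\rho\in[2\delta,1]$, let $I=[t_k,\,t_k+\rho^2/(4\delta)]$. Then $|y(\cdot)-x_k|\le\rho$ on $I$. Both $|\Delta_Ix|/|I|$ and $|\Delta_IW|/|I|$ are at most $2\delta/\rho$. By (7), the mean of $V^\top(\mathbf 1+\dot W)$ over $I$ has norm at most $C\delta/\rho$.

Since the weights are nonnegative, the $\theta$-component of this mean is $\sum_n\bar\pi_n\bar g_n$. Here $\bar g_n$ is a convex combination of subgradients of $\mathcal J_n$ taken within distance $\rho$ of $\theta_k$, and $|\bar\pi_n-1|\le2\delta/\rho$. Therefore

$$\operatorname{dist}\big(0,D_\rho\mathcal J(\theta_k)\big)\le C\delta/\rho .$$

For $\rho<2\delta$, the same bound follows from the boundedness of the subgradients.

The $u$-component of the mean gives $|u_k|\le\rho+C\delta/\rho$. Taking $\rho=\sqrt\delta$ yields $|u_k|^2\le C\delta$. Since $\mathcal J(\theta_k)=z(t_k)-|u_k|^2/(2\kappa)$, we get $|\mathcal J(\theta_k)-\bar z|\le C\delta$.

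Finally, each $\partial\mathcal J_n$ is upper semicontinuous with compact convex values. The stationarity bound with $\rho=\sqrt\delta\to0$ thus shows that every accumulation point is $D$-critical. ∎

## B Proofs of the corollaries

In both proofs, (3) follows once $\varepsilon(t)\to0$ is established.

*Proof of Corollary 1.* Let $k$ be large. Consider an interval in $[t_k/2,\infty)$ of length $\tau\le t_k$. The stepsizes used in it are comparable to one another and are at most $C\gamma_k$. Summation by parts and (4) bound the increment of $W$ by

$$\omega(\tau)=C\min\{\tau,\ \gamma_k^{1-\nu}\tau^\nu\}.$$

For $|I|\le1/h\le t_k$, it follows that

$$\mathcal N_I(W)\le\sup_{\tau\le1/h}\frac{\omega(\tau)^2}\tau+2\int_0^{1/h}\frac{\omega(\tau)^2}{\tau^2}\,d\tau .$$

The right side is $O(\gamma_k)$ if $\nu<1/2$, and $O(\gamma_k\log k)$ if $\nu=1/2$. It is $O(\gamma_k+\gamma_k^{2-2\nu}h^{1-2\nu})$ if $\nu>1/2$. In each case, (2) holds when $h$ is a sufficiently large multiple of the stated rate. ∎

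*Proof of Corollary 2.* We start with the martingale case. Let $T$ be a large power of $2$. Let $\bar\gamma$ be the maximum of $T^{-2}$ and of the stepsizes used in $[T,6T]$. We show that, almost surely for all large $T$,

$$\mathcal N_{[T,6T]}(W)\le C\bar\gamma\log T.\tag{12}$$

For each $\tau_l=2^l\bar\gamma\le10T$ with $l\ge0$, cut $[T,6T]$ into cells of length $\tau_l$, the last one possibly shorter. Let $O_{l,i}$ be the diameter of the image of the $i$-th cell under $W$. Let $S_{l,i}$ be the largest norm of a partial sum of the $\gamma_j(\pi_j-\mathbf 1)$ over the steps that begin in this cell. Then $O_{l,i}\le2S_{l,i}+C\bar\gamma$.

These steps satisfy $\sum\gamma_j^2\le2\bar\gamma\tau_l$. The maximal Azuma–Hoeffding inequality therefore gives

$$\mathbb E\big[\exp\big(S_{l,i}^2/(C\bar\gamma\tau_l)\big)\,\big|\,\text{earlier steps}\big]\le2 .$$

By successive conditioning and Markov's inequality, any $m$ given consecutive cells satisfy

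$$\sum_iO_{l,i}^2\le C\bar\gamma\tau_l(m+\log T)\tag{13}$$

with probability at least $1-T^{-7}$. There are $O(T^6)$ such blocks of cells over all levels. By the Borel–Cantelli lemma, almost surely (13) holds for all of them once $T$ is large.

Pairs of times with $|t-s|\le\bar\gamma$ contribute $O(\bar\gamma)$ to $\mathcal N$, since $W$ is Lipschitz. A pair with $\tau_{l-1}<|t-s|\le\tau_l$ lies in at most two adjacent cells of level $l$. So (13) gives $H_{[T,6T]}(W)\le C\bar\gamma\log T$.

It also shows that the pairs of level $l$ contribute at most $C\bar\gamma(|I'|+\tau_l\log T)$ to the double integral over $I'\times I'$. Only the $O(\log T)$ levels with $\tau_l<2|I'|$ occur, and their $\tau_l$ sum to at most $4|I'|$. This proves (12).

Every $I\subset[t/2,\infty)$ with $|I|\le t$ lies in some $[T,6T]$ with $T\ge t/4$. Moreover, $\log T\le C\log j$ whenever $t_{j+1}\ge T$, because the stepsizes are bounded. The bound on $\varepsilon(t)$ follows from (12).

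In the Markov case, let $(Z_k)$ be the chain and $Q$ its transition matrix. A solution $\chi$ of the Poisson equation gives

$$\pi_k-\mathbf 1=\big[\chi(Z_{k+1})-Q\chi(Z_k)\big]+\big[\chi(Z_k)-\chi(Z_{k+1})\big].$$

The first bracket is a bounded martingale difference, so its contribution to $W$ satisfies (12). The second has bounded partial sums. For nonincreasing stepsizes, its contribution has increments at most $C\min\{\tau,\bar\gamma\}$, and hence $\mathcal N\le C\bar\gamma$. We conclude with $\mathcal N_I(f+g)\le2\mathcal N_I(f)+2\mathcal N_I(g)$. ∎

## C Proof of Proposition 1

In all the examples below, $g_k-\theta_k$ is bounded. By Section A.1, the quantity $E_k=\theta_k^2/2+u_k^2/(2\kappa)$ then satisfies $E_{k+1}\le(1-\gamma_k/C)E_k+C\gamma_k$ for large $k$. So every run is bounded.

By (5), the variable $Y_k=\theta_k-u_k/\alpha$ satisfies

$$Y_{k+1}=Y_k-\gamma_kg_k/\alpha.\tag{14}$$

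Also, $\psi_{k+1}=(1-\gamma_k/\beta)\psi_k+\gamma_k(1/\beta-\alpha)\theta_k$. Hence $\theta_k\to0$ implies that $\psi_k$, $u_k$ and $Y_k$ tend to $0$.

(i) Suppose that (3) fails for the coordinate $n_0$. Take

$$\mathcal J_n(\theta)=\frac{\theta^2}{2N}+\Big(1_{n=n_0}-\frac1N\Big)\theta .$$

Then $\mathcal J=\theta^2/2$ and $g_k=\theta_k+\pi_{k,n_0}-1$. If all accumulation points were critical, we would have $\theta_k\to0$ and $Y_k\to0$. Summing (14) would then give (3) for the coordinate $n_0$, a contradiction.

On $(\mathrm P_m)$, write $\pi_k=(1+\sigma_k,1-\sigma_k)$, so that $g_k\in\partial\varphi_m(\theta_k)+2\sigma_k$. Batches of size one correspond to $\sigma_k=\pm1$, and the full batch to $\sigma_k=0$.

(ii) We may assume $\theta_k\to0$. By (5), for large $k$ the increment $\theta_{k+1}-\theta_k$ has sign $-\sigma_k$ and modulus at least $\beta\gamma_k/2$. So a block of $L\le k$ equal signs starting at $k$ forces $|\theta|\ge L\gamma_k/C$ at one of its ends.

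Taking $L=1$ proves the first claim. For independent signs, blocks with $L=\lfloor\frac12\log_2k\rfloor$ almost surely occur infinitely often, by the second Borel–Cantelli lemma applied to disjoint blocks.

(iii) Put $k_i=4^i$ and $n_i=\lfloor k_i^{a/\nu}\rfloor$. Let $\Phi$ vanish except for symmetric tents of height $n_i^\nu$ on the disjoint intervals $[k_i,k_i+2n_i]$. This function is 1-Lipschitz and $\nu$-Hölder.

Choose $\sigma_k=1$ if $\sum_{j<k}\sigma_j\le\Phi(k)$, and $\sigma_k=-1$ otherwise. The partial sums stay within $2$ of $\Phi$, so (4) holds. Summation by parts gives, for large $i$,

$$\sum_{j=k_i}^{k_i+n_i-1}\gamma_j\sigma_j=n_i^{\nu-1}\sum_{j=k_i}^{k_i+n_i-1}\gamma_j+O(\gamma_{k_i})\ge1/C.$$

Suppose that the values decayed as in the statement. Then $Y_k\to0$ and $\varphi_m'(\theta_k)=o(\gamma_k^{(1-\nu)/\nu})$. The sum of $\gamma_j\varphi_m'(\theta_j)$ over the same indices would tend to $0$. This contradicts (14).

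(iv) Suppose that $0<Y_k\le\bar Y$ and $|u_k|\le\alpha Y_k/2$, with $\bar Y$ small. Then $Y_k/2\le\theta_k\le3Y_k/2$ and $0<g_k\le CY_k^{m-1}$. Since $\alpha\gamma_k\le1$, equations (5) and (14) give

$$Y_k(1-C\gamma_kY_k^{m-2})\le Y_{k+1}\le Y_k,\qquad|u_{k+1}|\le(1-\alpha\gamma_k)\frac{\alpha Y_k}2+C\gamma_kY_k^{m-1}\le\frac{\alpha Y_{k+1}}2 .$$

The last inequality holds for $\bar Y$ small, because $m\ge3$. So this region is invariant.

For a run started in it, $Y_{k+1}^{2-m}\le Y_k^{2-m}+C\gamma_k$. Hence $\mathcal J(\theta_k)\ge(1+t_k)^{-m/(m-2)}/C$. The claim follows since $t_k=O(k^{1-a})$. ∎
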